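\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bS}{\mathbb S}
\newcommand{\bP}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\diag}{\operatorname{diag}}

\title{Condition number bounds without logarithmic factors for a IETI-DP method
for planar discontinuous Galerkin discretizations in Isogeometric Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We study the Poisson problem on planar multi-patch domains without T-junctions,
discretized by tensor-product splines that are coupled with the symmetric interior
penalty method. For the corresponding Dual-Primal IsogEometric Tearing and
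Interconnecting (IETI-DP) saddle point system, Montardini, Sangalli,
Schneckenleitner, Takacs and Tani proposed a preconditioner based on the Fast
Diagonalization method. On quasi-uniform grids, they proved the condition number
bound $C(1+\log(H/h))^2$, where $C$ depends on the spline degree. We give another
block-diagonal preconditioner for the same system. Its local costs have the same
order, and it needs one more coarse problem, with one unknown per patch. We assume
uniformly regular geometry functions and penalty parameters that ensure patchwise
coercivity. If neighboring patches have the same degree and parameterize their common
edge in the same way, the condition number is bounded independently of the grid sizes,
the degree, the penalty parameters, the number of patches and the knots, which may be
arbitrary and need not match. For general parameterizations and degrees, it is at most
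$C(1+\delta)^{1/2}$, where $\delta$ is the largest penalty parameter and $C$ is
independent of all these quantities. The main tool is a cut-off operator that maps all
spline spaces of a given degree into themselves and is bounded uniformly in that degree.

\section{Introduction}\label{sec:1}

In Isogeometric Analysis (IgA, \cite{HCB}), a computational domain is typically made
up of several patches, each carrying its own parameterization and its own
tensor-product spline space. The Symmetric Interior Penalty discontinuous Galerkin
(SIPG) method \cite{Arnold} couples such spaces even if their grids, degrees or
parameterizations differ along the interfaces.

A natural solver for the resulting system is the Dual-Primal IsogEometric Tearing and
Interconnecting (IETI-DP) method \cite{Kleiss}. Its discontinuous Galerkin (dG) version
\cite{HL} uses the artificial interfaces of \cite{DGS}. For quasi-uniform grids and
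exact local solvers, Schneckenleitner and Takacs \cite{STdG} bounded the condition
number of the Schur complement system with the scaled Dirichlet preconditioner by
\begin{equation}\label{eq:ST}
 C\,p\,\Big(1+\log p+\max_k\log\frac{H_k}{h_k}\Big)^2 .
\end{equation}
Here, $p$ is the degree, and $H_k$ and $h_k$ are the patch sizes and the grid sizes.

Sparse direct local solvers need much memory. They can be avoided by iterating on the
saddle point system $\mathcal A$, cf.~\cite{KR}, and treating the patches with the
Fast Diagonalization (FD) method \cite{LRT,SaTa}. For conforming discretizations,
see \cite{BMST,STinexact}. For the dG case, Montardini, Sangalli, Schneckenleitner,
Takacs and Tani \cite[Theorem~4.5]{MSSTT} constructed a preconditioner for which the
condition number is at most
\begin{equation}\label{eq:old}
 C(p)\,\Big(1+\max_k\log\frac{H_k}{h_k}\Big)^2
\end{equation}
on quasi-uniform grids. They point out that their analysis is not robust in $p$, since
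the penalty parameter has to grow like $p^2$, and the local condition numbers in their
experiments do grow with $p$. An alternative is the multigrid method of \cite{TakacsMG}.
Its theory needs full elliptic regularity, parameterizations that agree on the
interfaces, and a number of smoothing steps that increases with $p$.

We keep the system $\mathcal A$ of \cite{MSSTT} and change the preconditioner.
Theorem~\ref{thm:main} gives a bound for the new preconditioner $\mathcal P$ that does
not grow with $H_k/h_k$. It holds in two dimensions, without T-junctions, for regular
geometry functions and sufficiently large penalty parameters
(Assumptions~\ref{ass:1}--\ref{ass:3}), and it needs no quasi-uniformity. It implies
the following, where $C$ depends only on the constants in these assumptions.
\begin{enumerate}
\item[(i)] If all patches have the same degree and the parameterizations agree on the
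interfaces, then $\kappa(\mathcal P\mathcal A)\le C$. The knot vectors are arbitrary,
and the penalty parameters may be arbitrarily large.
\item[(ii)] If the parameterizations agree, the degrees $p_k$ vary, and the penalty
parameters are at most $c\,(p_k+p_\ell)^2$, then
$\kappa(\mathcal P\mathcal A)\le C\,(1+\sqrt c\,\max|p_k-p_\ell|)$, with the maximum
taken over neighboring patches.
\item[(iii)] For one degree $p$, one penalty parameter $\delta$ and general
parameterizations, which is the setting of \eqref{eq:old}, we have
\[
 \kappa(\mathcal P\mathcal A)\le C\,\big(1+\delta\min\{1,p\,\widehat h\}^{2/3}\big)^{1/2},
 \qquad \widehat h:=\max_k h_k/H_k .
\]
For $\delta\sim p^2$, this is $O(p)$ on all grids and $O(1)$ once $\widehat h\le p^{-4}$.
\end{enumerate}

The construction combines several known ideas. We correct the FD solver on the patch
boundary by a dense matrix, as in the capacitance matrix method \cite{BDGG}. In place of
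the scaled Dirichlet preconditioner, we solve interface problems on the patches around
each vertex. Overlap around the vertices is known to remove logarithmic factors from
primal methods \cite{Smith,Pavarino}, and it was combined with the FD method in
\cite{BF}. Our additional coarse problem resembles the natural coarse problem of FETI
\cite{FMR}. Adaptive primal spaces, cf.~\cite{BPSWZ}, also allow to control the
condition number, but their dimension is determined by eigenvalue problems. Ours is fixed.

The difficulty lies in the analysis of non-matching grids. Uniform Schwarz methods for
high order dG discretizations, like the recent one of Li and Zheng \cite{LZ}, rest on a
conforming subspace and on a vertex decomposition of polynomials that is stable in $L^2$
and $H^1$ and commutes with traces. Two unrelated spline spaces may have only
polynomials in common, so no useful conforming subspace is available. We construct an
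explicit vertex decomposition for splines that \emph{does not depend on the knots}. If
degrees and parameterizations agree, it acts in the same way on both sides of an
interface, and it is therefore stable for every size of the penalty.

Section~\ref{sec:2} fixes the discretization and the assumptions, and
Section~\ref{sec:3} describes the solver. The condition number bound is proved in
Section~\ref{sec:4}. Section~\ref{sec:5} counts the costs, and Section~\ref{sec:6}
concludes.

\section{Preliminaries}\label{sec:2}
\subsection{The model problem and its discretization}

Let $\Omega\subset\mathbb R^2$ be a bounded, connected Lipschitz domain and
$f\in L^2(\Omega)$. We seek $u\in H^1_0(\Omega)$ with $-\Delta u=f$. The domain is
decomposed into non-overlapping patches $\Omega^{(k)}=G_k(\hO)$, $k=1,\dots,K$, with
diameters $H_k$. Here, $\hO=(0,1)^2$, and $G_k$ is a Lipschitz continuous homeomorphism
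between the closures. For a function $v$ on $\Omega^{(k)}$, we write
$\widehat v:=v\circ G_k$. The first two assumptions are those of \cite{MSSTT}.

\begin{assumption}\label{ass:1}
The closures of two different patches are disjoint, or they meet in exactly one common
vertex or one common edge.
\end{assumption}

\begin{assumption}\label{ass:2}
For all $k$, the bounds $|\nabla G_k|\le C_1H_k$ and $|(\nabla G_k)^{-1}|\le C_1/H_k$
hold almost everywhere in $\hO$ and on $\partial\hO$.
\end{assumption}

Each edge of a patch lies on $\partial\Omega$ or is an interface
$\Gamma^{(k,\ell)}=\Gamma^{(\ell,k)}$ shared by two patches. We use the following sets:
\begin{itemize}
\item $\mathcal E$ contains the ordered pairs $(k,\ell)$ of patches that share an
interface, and $\mathcal N_\Gamma(k):=\{\ell:(k,\ell)\in\mathcal E\}$;
\item $\mathcal K_D$ contains the patches that have an edge on $\partial\Omega$;
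\item for a vertex $\bx$, including those on $\partial\Omega$, $\mathcal K(\bx)$ contains
the patches with corner $\bx$, and
$\mathcal E(\bx):=\{(k,\ell)\in\mathcal E:\bx\in\Gamma^{(k,\ell)}\}$.
\end{itemize}
Both $G_k$ and $G_\ell$ induce a map $[0,1]\to\Gamma^{(k,\ell)}$. We say that
\emph{the parameterizations agree} on $\Gamma^{(k,\ell)}$ if these two maps coincide,
possibly after reversing one of them. This is no condition on the knots.

A \emph{spline space of degree $p\ge1$} is the span of the B-splines on $[0,1]$ for a
$p$-open knot vector whose inner knots have multiplicity at most $p$. Equivalently, it
consists of all piecewise polynomials of degree at most $p$ with a prescribed smoothness,
at least $C^0$, at each breakpoint. It contains the polynomial space $\bP_p$. On patch
$k$, we take any two spline spaces $\bS_1^{(k)},\bS_2^{(k)}$ of degree $p_k$ and set
\[
 \bS^{(k)}:=\{v:\widehat v\in\bS_1^{(k)}\otimes\bS_2^{(k)}\},\qquad
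 V^{(k)}:=\{v\in\bS^{(k)}:v=0\text{ on }\partial\Omega\cap\partial\Omega^{(k)}\}.
\]
Let $\widehat h_k$ be the length of the largest knot span of these two spaces,
$h_k:=\widehat h_kH_k$ and $h_{k\ell}:=\min\{h_k,h_\ell\}$.

Let $V^{(k,\ell)}$ be the trace of $V^{(\ell)}$ on $\Gamma^{(k,\ell)}$. The local space
with artificial interfaces is
\[
 V_e^{(k)}:=V^{(k)}\times\prod_{\ell\in\mathcal N_\Gamma(k)}V^{(k,\ell)},
 \qquad\text{with elements}\quad v=\big(v^{(k)},(v^{(k,\ell)})_\ell\big).
\]
Given penalty parameters $\delta_{k\ell}=\delta_{\ell k}>0$, we define symmetric bilinear
forms on $V_e^{(k)}$ by
\begin{align*}
 r^{(k)}(v,v)&:=\sum_{\ell\in\mathcal N_\Gamma(k)}\frac{\delta_{k\ell}}{h_{k\ell}}
   \|v^{(k)}-v^{(k,\ell)}\|^2_{L^2(\Gamma^{(k,\ell)})},\\
 d_e^{(k)}(v,v)&:=|v^{(k)}|^2_{H^1(\Omega^{(k)})}+r^{(k)}(v,v),\\
 a_e^{(k)}(v,v)&:=d_e^{(k)}(v,v)+\sum_{\ell\in\mathcal N_\Gamma(k)}\int_{\Gamma^{(k,\ell)}}
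   \frac{\partial v^{(k)}}{\partial n_k}\,(v^{(k,\ell)}-v^{(k)})\,\mathrm ds,
\end{align*}
where $n_k$ is the outer unit normal. The SIPG form $a_h$ on $V:=\prod_kV^{(k)}$ is the
sum of the forms $a_e^{(k)}$, with $v^{(k,\ell)}$ taken to be the trace of $v^{(\ell)}$.
The discrete solution $u\in V$ satisfies $a_h(u,v)=\int_\Omega fv\,\mathrm dx$ for all
$v\in V$.

\begin{assumption}\label{ass:3}
There is a constant $C_2\ge1$ such that $\delta_{k\ell}\ge C_2^{-1}$ for all interfaces and
$C_2^{-1}d_e^{(k)}(v,v)\le a_e^{(k)}(v,v)\le C_2\,d_e^{(k)}(v,v)$ for all $k$ and all
$v\in V_e^{(k)}$.
\end{assumption}

This patchwise coercivity is also used in \cite[Eq.~(19)]{MSSTT}; see
\cite[Lemma~4.2]{STdG}. It can be achieved for all knot vectors. Let $b_{k\ell}$ be the
length of the knot span of patch $k$ next to $\Gamma^{(k,\ell)}$ in the transversal
direction. The inequality $|q(0)|^2\le(p+1)^2b^{-1}\|q\|_{L^2(0,b)}^2$ for $q\in\bP_p$ and
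the Cauchy--Schwarz inequality show that the assumption holds with $C_2=2$ if
$\delta_{k\ell}/h_{k\ell}\ge c\,(p_k+1)^2/(b_{k\ell}H_k)$ for all $(k,\ell)\in\mathcal E$,
with $c$ large in terms of $C_1$. On quasi-uniform grids, this allows the usual choice
$\delta_{k\ell}\sim(p_k+p_\ell)^2$.

\section{The IETI-DP solver}\label{sec:3}
\subsection{The overall solver}

We recall the system from \cite{MSSTT}. On $V_e:=\prod_kV_e^{(k)}$, define the jumps
\[
 (Jw)^{(k,\ell)}:=w^{(\ell)}|_{\Gamma^{(k,\ell)}}-w^{(k,\ell)}\in V^{(k,\ell)},
 \qquad(k,\ell)\in\mathcal E .
\]
Let $\mathcal G$ be the space of all families $g=(g^{(k,\ell)})_{(k,\ell)\in\mathcal E}$
such that $g^{(k,\ell)}\in V^{(k,\ell)}$ vanishes at both endpoints of
$\Gamma^{(k,\ell)}$. The primal degrees of freedom are the vertex values. So, the primal
constraints define the space $\widetilde V:=\{w\in V_e:Jw\in\mathcal G\}$. The map
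$J:\widetilde V\to\mathcal G$ is onto, since the components $w^{(k,\ell)}$ can be varied
freely in the interior of the interfaces.

All matrices refer to the B-spline bases, and $\underline g$ is the coefficient vector of
$g$. The matrix $B$ represents the jumps of the coefficients that do not belong to
corners. Let $A^{(k)}$ be the matrix of $a_e^{(k)}$ and
$A:=\diag(A^{(1)},\dots,A^{(K)})$. The indices $\mathrm I$, $\mathrm B$ and $\mathrm C$
mark the interior basis functions, those on the real and artificial interfaces that
vanish at the corners, and the corner functions. We write
$\Delta=\mathrm I\cup\mathrm B$ and $\Gamma=\mathrm B\cup\mathrm C$. The columns of $\Psi$
are the nodal basis of the $A$-orthogonal complement of the $\Delta$-functions in
$\widetilde V$. On each patch, they are obtained by solving systems with
$A^{(k)}_{\Delta\Delta}$. The discrete problem is equivalent to a system with the matrix
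\begin{equation}\label{eq:A}
 \mathcal A:=\begin{pmatrix}A_{\Delta\Delta}&0&B_\Delta^\top\\
 0&\Psi^\top A\Psi&\Psi^\top B^\top\\ B_\Delta&B\Psi&0\end{pmatrix}
 =:\begin{pmatrix}\widetilde A&\widetilde B^\top\\\widetilde B&0\end{pmatrix}.
\end{equation}
The matrix $\widetilde A$ is positive definite. Indeed, a function with zero energy is
constant on each extended patch, the primal constraints make these constants equal, and
the boundary condition makes them zero. As $\widetilde B$ has full row rank,
$F:=\widetilde B\widetilde A^{-1}\widetilde B^\top$ is positive definite, and
\begin{equation}\label{eq:Finv}
 \underline g^\top F^{-1}\underline g
 =\min\Big\{\sum_{k=1}^Ka_e^{(k)}(w,w):\ w\in V_e,\ Jw=g\Big\}
 \qquad\text{for all }g\in\mathcal G .
\end{equation}
We may minimize over $V_e$ here, because $Jw=g$ implies $w\in\widetilde V$.

\subsection{The local preconditioners}

We move the volume term to the parameter domain and leave the penalty term as it is:
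\[
 \|w\|_k^2:=|\widehat w^{(k)}|^2_{H^1(\hO)}+r^{(k)}(w,w).
\]
This seminorm does not change if the same constant is added to all components. Let
$\widehat D^{(k)}$ be its matrix on $V_e^{(k)}$ and
\[
 \widehat S^{(k)}:=\widehat D^{(k)}_{\Gamma\Gamma}
 -\widehat D^{(k)}_{\Gamma\mathrm I}(\widehat D^{(k)}_{\mathrm{II}})^{-1}
  \widehat D^{(k)}_{\mathrm I\Gamma}.
\]
The penalty term does not enter $\widehat D^{(k)}_{\mathrm{II}}$, so this block can be
inverted by the FD method. The matrix $\widehat S^{(k)}$ is small, and we store it as a
dense matrix. The local preconditioner is
\begin{equation}\label{eq:P}
 P^{(k)}:=(\widehat D^{(k)}_{\Delta\Delta})^{-1}.
\end{equation}
By block elimination, it is applied with two FD solves and one solve with
$\widehat S^{(k)}_{\mathrm{BB}}$.

\subsection{The vertex star preconditioner}

For each vertex $\bx$, we localize \eqref{eq:Finv} to the star of patches around $\bx$:
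\begin{equation}\label{eq:mx}
 m_\bx(g):=\min\Big\{\sum_{k\in\mathcal K(\bx)}\|w\|_k^2:\
 w\in\prod_{k\in\mathcal K(\bx)}V_e^{(k)},\
 (Jw)^{(k,\ell)}=g^{(k,\ell)}\ \text{for }(k,\ell)\in\mathcal E(\bx)\Big\}.
\end{equation}
With $\overline g^{(k,\ell)}$ the mean value of $g^{(k,\ell)}$ with respect to arc length,
the coarse term is
\begin{equation}\label{eq:m0}
 m_0(g):=\min_{c\in\mathbb R^K}\Big(\sum_{(k,\ell)\in\mathcal E}
 |\overline g^{(k,\ell)}+c_k-c_\ell|^2+\sum_{k\in\mathcal K_D}c_k^2\Big).
\end{equation}
These are quadratic forms in $g$. Let $M_\bx$ and $M_0$ be their symmetric matrices and
\begin{equation}\label{eq:M}
 M:=M_0+\sum_\bx M_\bx .
\end{equation}
The matrix $M_\bx$ involves only the interfaces that end in $\bx$. It is obtained from
the matrices $\widehat S^{(k)}$, $k\in\mathcal K(\bx)$, by substituting the constraints and
eliminating the remaining unknowns. If we write \eqref{eq:m0} as
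$\min_c|J_0\underline g+N_0c|^2$, then
$M_0=J_0^\top\big(I-N_0(N_0^\top N_0)^{-1}N_0^\top\big)J_0$. Here, $N_0^\top N_0$ is a
sparse, positive definite graph Laplacian of size $K$.

\subsection{The global preconditioner}

We measure the mismatch at an interface by
\begin{equation}\label{eq:theta}
 \vartheta_{k\ell}:=\begin{cases}
 \Big(\dfrac{p_k-p_\ell}{p_k+p_\ell}\Big)^2
   &\text{if the parameterizations agree on }\Gamma^{(k,\ell)},\\[3mm]
 \min\Big\{1,\dfrac{(p_k+p_\ell)\,h_{k\ell}}{|\Gamma^{(k,\ell)}|}\Big\}^{2/3}
   &\text{otherwise.}\end{cases}
\end{equation}
With $P:=\diag(P^{(1)},\dots,P^{(K)})$, the preconditioner for \eqref{eq:A} is
\begin{equation}\label{eq:calP}
 \mathcal P:=\diag\big(P,\ (\Psi^\top A\Psi)^{-1},\ \gamma M\big),
 \qquad\gamma:=1+\max_{(k,\ell)\in\mathcal E}\delta_{k\ell}\,\vartheta_{k\ell}.
\end{equation}

\subsection{The IETI-DP algorithm}

\begin{enumerate}
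\item For each patch, solve the two univariate eigenvalue problems of the FD method, form
$\widehat S^{(k)}$ as in Section~\ref{sec:5}, and factorize $\widehat S^{(k)}_{\mathrm{BB}}$.
\item Form $M_\bx$ for each vertex, and factorize $N_0^\top N_0$.
\item Compute $\Psi$ by conjugate gradients, preconditioned with $P^{(k)}$, and factorize
$\Psi^\top A\Psi$.
\item Solve the system with the matrix $\mathcal A$ by MINRES, preconditioned with
$\mathcal P$.
\end{enumerate}
As in \cite{MSSTT}, the analysis takes $\Psi$ to be exact. Remark~\ref{rem:psi} describes
a variant that does not need the iteration in the third step.

\section{Convergence analysis}\label{sec:4}

We write $a\lesssim b$ if $a\le Cb$ with a constant that depends only on $C_1$ and $C_2$,
and $a\eqsim b$ if $a\lesssim b\lesssim a$. Symmetric matrices are compared as quadratic
forms. A norm $\|\cdot\|$ without index is the $L^2$-norm on $(0,1)$ or on $\hO$. The
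coordinates on $\hO$ are $(s,t)$.

By Assumption~\ref{ass:2}, $|v|_{H^1(\Omega^{(k)})}\eqsim|\widehat v|_{H^1(\hO)}$, and the
arc length on an edge of $\Omega^{(k)}$ is equivalent to $H_k$ times the length in the
parameter. In particular, $H_k\eqsim|\Gamma^{(k,\ell)}|\eqsim H_\ell$. With
Assumption~\ref{ass:3}, we get
\begin{equation}\label{eq:equiv}
 A^{(k)}\eqsim\widehat D^{(k)},\qquad P^{(k)}\eqsim(A^{(k)}_{\Delta\Delta})^{-1}.
\end{equation}
Each patch in $\mathcal K(\bx)$ covers an area of at least $\pi\varrho^2/(4C_1^4)$ of a
small disk of radius $\varrho$ around $\bx$. Hence $|\mathcal K(\bx)|\le4C_1^4$. Since
$\Omega$ is a Lipschitz domain, these patches form a fan: they can be listed such that
consecutive ones share an interface ending in $\bx$. If $\bx\in\partial\Omega$, one of
them belongs to $\mathcal K_D$.

Our goal is to show $M\lesssim F^{-1}\lesssim\gamma M$. For the second inequality, we
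glue the minimizers of \eqref{eq:mx} together. We begin with the cut-off operators needed
for this. Let $X$ be the multiplication operator $(Xu)(s):=s\,u(s)$. For a spline space
$\bS$, let $Q_\bS$ be the $L^2$-orthogonal projector onto $\{u':u\in\bS\}$ and
\[
 (L_\bS u)(s):=\int_0^s(u-Q_\bS u)(\xi)\,\mathrm d\xi .
\]

\begin{lemma}\label{lem:L}
Let $\bS$ be a spline space of degree $p$ whose knot spans have length at most $h$. Let
$\varepsilon:=h/\pi$; if $\bS=\bP_p$, one may take $\varepsilon:=1/(p+1)$ instead. Then
$L_\bS$ maps $L^2(0,1)$ into $H_0^1(0,1)$, and
\begin{equation}\label{eq:L}
 \|L_\bS u\|\le\varepsilon\|u\|,\qquad
 \|(L_\bS u)'\|=\|u-Q_\bS u\|\le\varepsilon\|u'\|
\end{equation}
for $u\in L^2(0,1)$ and $u\in H^1(0,1)$, respectively. Moreover, $X-(p+1)L_\bS$ maps every
spline space of degree $p$ that contains $\bS$ into itself.
\end{lemma}

\begin{proof}
The range of $Q_\bS$ contains the constants, so $L_\bS u$ vanishes at $0$ and at $1$. It
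also contains the splines of degree $p-1$ and maximal smoothness on the breakpoints of
$\bS$. By \cite[Theorem~1]{SMS}, the $L^2$-distance of $u\in H^1(0,1)$ from the splines of
maximal smoothness is at most $(h/\pi)\|u'\|$, for every degree $\ge0$ and all
breakpoints. This is the second estimate for $\varepsilon=h/\pi$. For $\bS=\bP_p$, we
expand $u$ in Legendre polynomials. These are the eigenfunctions of $-(s(1-s)u')'$ with
the eigenvalues $j(j+1)$, so
\[
 \|u-Q_\bS u\|^2\le\frac1{p(p+1)}\int_0^1s(1-s)|u'|^2\,\mathrm ds
 \le\frac{\|u'\|^2}{4p(p+1)}\le\frac{\|u'\|^2}{(p+1)^2}.
\]
The first estimate follows by duality. For $v\in L^2(0,1)$ and $W(s):=\int_s^1v$, we have
$(L_\bS u,v)=(u-Q_\bS u,W)=(u,W-Q_\bS W)\le\varepsilon\|u\|\|v\|$.

Finally, let $u$ belong to a spline space $\bS^*\supset\bS$ of degree $p$. The function
$s\,u(s)-(p+1)\int_0^su$ is at least as smooth as $u$ at each breakpoint. On each knot
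span, its terms of degree $p+1$ cancel. Thus it belongs to $\bS^*$. The remaining term
$(p+1)\int_0^sQ_\bS u$ belongs to $\bS$.
\end{proof}

We apply the lemma with $\bS=\bP_p$, which is contained in every spline space of degree
$p$. Write $Q_p:=Q_{\bP_p}$, which is the projector onto $\bP_{p-1}$, and set
\begin{equation}\label{eq:T}
 R_p:=(p+1)L_{\bP_p},\qquad T_p^1:=X-R_p,\qquad T_p^0:=I-T_p^1 .
\end{equation}

\begin{lemma}\label{lem:T}
The operators $R_p$, $T_p^0$ and $T_p^1$ are bounded in $L^2(0,1)$ and in $H^1(0,1)$,
uniformly in $p$. The operators $T^0_p$ and $T_p^1$ map every spline space of degree $p$
into itself, and they are interchanged by the reflection $s\mapsto1-s$. For
$i\in\{0,1\}$ and $u\in H^1(0,1)$, we have $(T_p^iu)(i)=u(i)$ and $(T_p^iu)(1-i)=0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:L} gives $\|R_pu\|\le\|u\|$, $\|(R_pu)'\|\le\|u'\|$, the invariance of the
spline spaces and the values at the endpoints. The reflection turns $X$ into $I-X$ and
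commutes with $Q_p$. It turns $R_p$ into $-R_p$, since $u-Q_pu$ has mean value zero.
\end{proof}

We repeatedly use that the tensor product of two operators that are bounded in both
$L^2(0,1)$ and $H^1(0,1)$ is bounded in $H^1(\hO)$. For the corner $\bx=G_k(i,j)$ of
$\Omega^{(k)}$, let $T_\bx^{(k)}:\bS^{(k)}\to\bS^{(k)}$ be the operator that acts on the
pull-backs as $T^i_{p_k}\otimes T^j_{p_k}$. For an edge $\Gamma\ni\bx$ of $\Omega^{(k)}$,
let $T^{(k)}_{\bx,\Gamma}$ act as $T^1_{p_k}$ in the parameterization of $\Gamma$ by
$G_k$, oriented towards $\bx$. Lemma~\ref{lem:T} shows that $T_\bx^{(k)}$ is uniformly
bounded in the $H^1(\hO)$-norm of the pull-backs, and that
\begin{equation}\label{eq:PU}
 \sum_\bx T_\bx^{(k)}=I,\qquad
 T^{(k)}_{\bx_0,\Gamma}+T^{(k)}_{\bx_1,\Gamma}=I,\qquad
 (T_\bx^{(k)}v)|_\Gamma=\begin{cases}T^{(k)}_{\bx,\Gamma}(v|_\Gamma)&\text{if }\bx\in\Gamma,\\
 0&\text{otherwise,}\end{cases}
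\end{equation}
where $\bx_0$ and $\bx_1$ are the endpoints of $\Gamma$.

If degrees and parameterizations agree on an interface $\Gamma$, then
$T^{(k)}_{\bx,\Gamma}=T^{(\ell)}_{\bx,\Gamma}$, whatever the knots are. In that case,
Lemma~\ref{lem:edge} below holds without any correction. The next two lemmas provide the
corrections for the other cases. The first is a discrete commutator estimate in the sense
of \cite{Bertoluzza}, here with explicit dependence on $p$.

\begin{lemma}\label{lem:mult}
Let $\bS$, $p$ and $h$ be as in Lemma~\ref{lem:L}, and let $\psi$ be Lipschitz continuous
with $\psi(0)=\psi(1)=0$ and $\|\psi'\|_{L^\infty}\lesssim1$. There is a linear map
$\Theta:\bS\to\bS\cap H_0^1(0,1)$ such that, for all $u\in\bS$,
\[
 \|\psi u-\Theta u\|\lesssim\min\{1,ph\}^{2/3}\|u\|,\qquad
 \|\Theta u\|_{H^1(0,1)}\lesssim\|u\|_{H^1(0,1)} .
\]
\end{lemma}

\begin{proof}
If $ph\ge1$, take $\Theta=0$. Otherwise, let $\tau:=(p+1)h/\pi\le ph<1$ and
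$N:=\lfloor\tau^{-2/3}\rfloor\ge1$. Extend $\psi$ to an odd function of period $2$ and
convolve it with a Jackson kernel of degree at most $N$, cf.~\cite[Chapter~7]{DL}. The
kernel is even and non-negative with unit mass. We obtain
$\psi_N(s)=\sum_{j=1}^Nb_j\sin(j\pi s)$ with
\[
 \|\psi-\psi_N\|_{L^\infty}\lesssim N^{-1},\qquad\|\psi_N'\|_{L^\infty}\lesssim1,\qquad
 \sum_{j=1}^Nj|b_j|\lesssim N^{1/2}\|\psi_N'\|\lesssim N^{1/2}.
\]
Let $T:=X-(p+1)L_\bS$ and $\Theta:=\sum_{j=1}^Nb_j\sin(j\pi T)$, defined by power series.
By Lemma~\ref{lem:L}, $T$ and hence $\Theta$ map $\bS$ into itself. Since
$(Tu)(i)=i\,u(i)$ for $i\in\{0,1\}$, we have $(\Theta u)(i)=\psi_N(i)u(i)=0$.

Consider, for complex-valued functions, the two norms $\|u\|$ and
$\|u\|_*:=\|u'\|+\pi N\|u\|$. In both, the operator norm of $T-X$ is at most $\tau$ by
\eqref{eq:L}, and that of $e^{\mathrm i\omega X}$ is at most $2$ for $|\omega|\le\pi N$.
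We use Duhamel's formula
\[
 e^{\mathrm i\omega T}-e^{\mathrm i\omega X}
 =\mathrm i\int_0^\omega e^{\mathrm i(\omega-\xi)X}(T-X)e^{\mathrm i\xi T}\,\mathrm d\xi .
\]
For $|\omega|\le\pi N$, Gronwall's lemma bounds the norm of $e^{\mathrm i\omega T}$ by
$2e^{2\tau|\omega|}\le2e^{2\pi}$, because $N\tau\le1$. So, the norm of the difference is
$\lesssim\tau|\omega|$. Summing over the frequencies $\omega=\pm j\pi$ gives
\[
 \|\psi_Nu-\Theta u\|\lesssim\tau N^{1/2}\|u\|,\qquad
 \|\psi_Nu-\Theta u\|_*\lesssim\tau N^{1/2}\|u\|_*\lesssim\tau N^{3/2}\|u\|_{H^1(0,1)}.
\]
The claim follows since $\tau N^{1/2}+N^{-1}\lesssim\tau^{2/3}$ and $\tau N^{3/2}\le1$.
\end{proof}

For $\rho\in H_0^1(0,1)$, let $\rho_j$ be the coefficients with respect to
$\varphi_j(s):=\sqrt2\sin(j\pi s)$, and let $|\rho|_{1/2}^2:=\sum_{j\ge1}j\rho_j^2$. The
elementary inequality $|u(0)|^2\le\|u\|(\|u\|+2\|u'\|)$ implies
\begin{equation}\label{eq:tr0}
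 \|W(\cdot,0)\|^2\le\|W\|\,(\|W\|+2\|\partial_tW\|)\qquad\text{for }W\in H^1(\hO).
\end{equation}
If $W$ vanishes for $s\in\{0,1\}$, we apply the same inequality to each of its sine
coefficients, multiply by $j$ and sum up. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:tr1}
 |W(\cdot,0)|_{1/2}^2\le\pi^{-1}\|\partial_sW\|\,(\|W\|+2\|\partial_tW\|).
\end{equation}

\begin{lemma}\label{lem:lift}
For each patch $k$, there is a linear map
$\mathcal L_k:H_0^1(0,1)\to\bS_1^{(k)}\otimes\bS_2^{(k)}$ such that $\mathcal L_k\rho$
vanishes on the three sides of $\hO$ other than $t=0$, and
\[
 \|\mathcal L_k\rho\|_{H^1(\hO)}\lesssim|\rho|_{1/2},\qquad
 \|(\mathcal L_k\rho)(\cdot,0)-\rho\|^2\lesssim
 \min\{\widehat h_k|\rho|^2_{1/2},\ \widehat h_k^2\|\rho'\|^2\}.
\]
\end{lemma}

\begin{proof}
Write $h:=\widehat h_k$ and $\Pi_iu:=u-L_{\bS_i^{(k)}}(u')$ for $i=1,2$. This is a Ritz
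projector, cf.~\cite{SMS}. It maps $H^1(0,1)$ into $\bS_i^{(k)}$ and preserves the values
at the endpoints. Moreover, $\|(\Pi_iu)'\|\le\|u'\|$ and $\|u-\Pi_iu\|\le h\|u'\|$ by
\eqref{eq:L}. For $1\le j\le1/h$, let $\theta_j$ be the image of $\max\{0,1-jt\}$ under
$\Pi_2$. Then $\theta_j(0)=1$, $\theta_j(1)=0$, $\|\theta_j'\|^2\le j$ and
$\|\theta_j\|\le j^{-1/2}+hj^{1/2}\le2j^{-1/2}$. By orthogonality, the function
\[
 W(s,t):=\sum_{j\le1/h}\rho_j\varphi_j(s)\theta_j(t)
 \qquad\text{satisfies}\qquad
 \|\partial_sW\|+\|\partial_tW\|+h\|\partial_s\partial_tW\|\lesssim|\rho|_{1/2}.
\]
Set $\mathcal L_k\rho:=(\Pi_1\otimes I)W$. It vanishes on the three sides, and
\[
 \|\partial_s\mathcal L_k\rho\|\le\|\partial_sW\|,\qquad
 \|\partial_t\mathcal L_k\rho\|\le\|\partial_tW\|+h\|\partial_s\partial_tW\| .
\]
With Friedrichs' inequality, this is the first estimate. The second one follows from
\[
 \|(\mathcal L_k\rho)(\cdot,0)-\rho\|^2
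 \lesssim\sum_{j>1/h}\rho_j^2+h^2\sum_{j\le1/h}j^2\rho_j^2
 =\sum_{j\ge1}\min\{1,hj\}^2\rho_j^2 .\qedhere
\]
\end{proof}

Now, we estimate the jump that results from cutting off on both sides of an interface.

\begin{lemma}\label{lem:edge}
Let $\bx$ be an endpoint of $\Gamma=\Gamma^{(k,\ell)}$. Let $z^{(k)}\in\bS^{(k)}$,
$z^{(\ell)}\in\bS^{(\ell)}$ and
$\zeta:=\|\widehat z^{(k)}\|_{H^1(\hO)}+\|\widehat z^{(\ell)}\|_{H^1(\hO)}$. There are
$e_\Gamma^{(k)}\in V^{(k)}$ and $e_\Gamma^{(\ell)}\in V^{(\ell)}$ that vanish on all edges
other than $\Gamma$ and satisfy
$\|\widehat e_\Gamma^{(k)}\|_{H^1(\hO)}+\|\widehat e_\Gamma^{(\ell)}\|_{H^1(\hO)}\lesssim\zeta$,
such that the function
\[
 \chi_\Gamma:=\big(T^{(k)}_{\bx,\Gamma}z^{(k)}+e_\Gamma^{(k)}\big)
 -\big(T^{(\ell)}_{\bx,\Gamma}z^{(\ell)}+e_\Gamma^{(\ell)}\big)\quad\text{on }\Gamma
\]
satisfies
$\|\chi_\Gamma\|^2_{L^2(\Gamma)}\lesssim
\|z^{(k)}-z^{(\ell)}\|^2_{L^2(\Gamma)}+\vartheta_{k\ell}\,h_{k\ell}\,\zeta^2$.
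\end{lemma}

\begin{proof}
After applying symmetries of the square, we may assume that $\Gamma$ corresponds to $t=0$
and $\bx$ to $(1,0)$ in both patches. Then $G_k(s,0)=G_\ell(\phi(s),0)$ with
$\phi(0)=0$, $\phi(1)=1$ and $\phi'\eqsim1$. Write $Z_k:=\widehat z^{(k)}$ and
$z_k:=Z_k(\cdot,0)$, and likewise for $\ell$. Squared norms in $L^2(\Gamma)$ are equivalent
to $H_k\eqsim H_\ell$ times squared norms in $L^2(0,1)$. The statement is symmetric in $k$
and $\ell$.

\emph{Case 1: the parameterizations agree.} Here, $\phi(s)=s$. Assume $p_k\ge p_\ell$ and
put $\beta:=(p_k-p_\ell)/(p_k+1)$, so that $\beta^2\le4\vartheta_{k\ell}$. The operator
\[
 \Theta_0u:=(1-\beta)R_{p_k}u-R_{p_\ell}u=(p_\ell+1)\int_0^s(Q_{p_\ell}-Q_{p_k})u
\]
maps into $\bP_{p_k}\cap H_0^1(0,1)$. It is uniformly bounded in $L^2$ and in $H^1$ by
Lemma~\ref{lem:T}. We have
\[
 T^1_{p_k}z_k-T^1_{p_\ell}z_\ell=T^1_{p_\ell}(z_k-z_\ell)-\Theta_0z_k-\rho,
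 \qquad\rho:=\beta R_{p_k}z_k .
\]
Estimate \eqref{eq:tr1} for $W=\beta(R_{p_k}\otimes I)Z_k$ gives
$|\rho|_{1/2}\lesssim\beta\zeta$. Start from
$\widehat e_\Gamma^{(k)}:=(\Theta_0\otimes T^0_{p_k})Z_k$, whose trace on $t=0$ is
$\Theta_0z_k$, and $\widehat e_\Gamma^{(\ell)}:=0$. If $h_k\le h_\ell$, put $i:=k$ and add
$\mathcal L_k\rho$ to $\widehat e_\Gamma^{(k)}$. Otherwise, put $i:=\ell$ and subtract
$\mathcal L_\ell\rho$ from $\widehat e_\Gamma^{(\ell)}$. The corrections have the required
properties, and the pull-back of $\chi_\Gamma$ is
\[
 T^1_{p_\ell}(z_k-z_\ell)+(\mathcal L_i\rho)(\cdot,0)-\rho .
\]
By Lemmas~\ref{lem:T} and \ref{lem:lift}, its squared norm is
$\lesssim\|z_k-z_\ell\|^2+\widehat h_i\beta^2\zeta^2$. Since $H_i\widehat h_i=h_{k\ell}$,
this is the claim.

\emph{Case 2: the parameterizations do not agree.} Assume $h_k\le h_\ell$. Then
\[
 \vartheta:=\vartheta_{k\ell}\eqsim\min\{1,(p_k+p_\ell)\widehat h_k\}^{2/3}.
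\]
Let $\psi(s):=\phi(s)-s$, and let $\Theta$ be the map from Lemma~\ref{lem:mult} for
$\bS_1^{(k)}$. By \eqref{eq:T},
\[
 T^1_{p_k}z_k-(T^1_{p_\ell}z_\ell)\circ\phi
 =\phi\cdot(z_k-z_\ell\circ\phi)-\Theta z_k-\rho^{\mathrm a}-\rho^{\mathrm b},
\]
where
\[
 \rho^{\mathrm a}:=\psi z_k-\Theta z_k,\qquad
 \rho^{\mathrm b}:=R_{p_k}z_k-(R_{p_\ell}z_\ell)\circ\phi
\]
belong to $H^1_0(0,1)$.

The function $\rho^{\mathrm a}$ is the trace of $W=((\psi-\Theta)\otimes I)Z_k$.
Lemma~\ref{lem:mult} gives $\|\partial_sW\|\lesssim\zeta$ and
$\|W\|+\|\partial_tW\|\lesssim\vartheta\zeta$. So, \eqref{eq:tr1} yields
$|\rho^{\mathrm a}|_{1/2}^2\lesssim\vartheta\zeta^2$.

The function $\rho^{\mathrm b}$ is the trace of
$((R_{p_k}\otimes I)Z_k)(s,t)-((R_{p_\ell}\otimes I)Z_\ell)(\phi(s),t)$, so
$|\rho^{\mathrm b}|_{1/2}\lesssim\zeta$ by \eqref{eq:tr1}. To bound its derivative, we apply
\eqref{eq:tr0} to $W=((I-Q_{p_k})\otimes I)Z_k$. Since $\|W\|\le\zeta/(p_k+1)$ by
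\eqref{eq:L} and $\|\partial_tW\|\le\zeta$, we get
\[
 \|(R_{p_k}z_k)'\|^2=(p_k+1)^2\|z_k-Q_{p_k}z_k\|^2\lesssim p_k\zeta^2 .
\]
The same holds for $\ell$. Thus
$\|(\rho^{\mathrm b})'\|^2\lesssim(p_k+p_\ell)\zeta^2$.

Now, set $\rho:=\rho^{\mathrm a}+\rho^{\mathrm b}$,
$\widehat e_\Gamma^{(k)}:=(\Theta\otimes T^0_{p_k})Z_k+\mathcal L_k\rho$ and
$\widehat e_\Gamma^{(\ell)}:=0$. These corrections have the required properties. The
pull-back of $\chi_\Gamma$ under $G_k$ is
$\phi\cdot(z_k-z_\ell\circ\phi)+(\mathcal L_k\rho)(\cdot,0)-\rho$. We apply
Lemma~\ref{lem:lift} to the two parts of $\rho$ separately and obtain
\[
 \|(\mathcal L_k\rho)(\cdot,0)-\rho\|^2\lesssim
 \widehat h_k\big(\vartheta+\min\{1,(p_k+p_\ell)\widehat h_k\}\big)\zeta^2
 \lesssim\widehat h_k\vartheta\zeta^2 .
\]
Since $H_k\widehat h_k=h_{k\ell}$, the proof is complete.
\end{proof}

The next lemma links the coarse term to the mean values
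$\mu_k(w):=\int_{\hO}\widehat w^{(k)}$.

\begin{lemma}\label{lem:mean}
If $w\in V_e^{(k)}\times V_e^{(\ell)}$ satisfies $(Jw)^{(k,\ell)}=g^{(k,\ell)}$, then
\[
 |\overline g^{(k,\ell)}+\mu_k(w)-\mu_\ell(w)|\lesssim\|w\|_k+\|w\|_\ell .
\]
If $k\in\mathcal K_D$ and $w\in V_e^{(k)}$, then $|\mu_k(w)|\lesssim\|w\|_k$.
\end{lemma}

\begin{proof}
On $\Gamma=\Gamma^{(k,\ell)}$, we have
\[
 g^{(k,\ell)}+\mu_k(w)-\mu_\ell(w)
 =\big(w^{(\ell)}-\mu_\ell(w)\big)-\big(w^{(k)}-\mu_k(w)\big)+\big(w^{(k)}-w^{(k,\ell)}\big).
\]
The mean values of the first two terms are bounded by the trace and Poincar\'e
inequalities on $\hO$. That of the last term is at most
$(h_{k\ell}/(\delta_{k\ell}|\Gamma|))^{1/2}\|w\|_k\lesssim\|w\|_k$. The second statement is
Friedrichs' inequality.
\end{proof}

We can now prove the central estimate.

\begin{lemma}\label{lem:M}
We have $M\lesssim F^{-1}\lesssim\gamma M$.
\end{lemma}

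\begin{proof}
Fix $g\in\mathcal G$ and let $m(g):=\min\{\sum_k\|w\|_k^2:w\in V_e,\ Jw=g\}$. By
\eqref{eq:Finv} and \eqref{eq:equiv}, $m(g)\eqsim\underline g^\top F^{-1}\underline g$.

\emph{The first inequality.} Let $w$ attain $m(g)$. Its restrictions are admissible in
\eqref{eq:mx}, and each patch has four corners. So, $\sum_\bx m_\bx(g)\le4m(g)$. The
choice $c_k=\mu_k(w)$ and Lemma~\ref{lem:mean} give $m_0(g)\lesssim m(g)$.

\emph{The second inequality, Step 1: normalization.} Let $c$ be the minimizer in
\eqref{eq:m0}, and let $w_\bx$ be a minimizer in \eqref{eq:mx}. Define $\eta_\bx\ge0$ by
\[
 \eta_\bx^2:=m_\bx(g)+\sum_{(k,\ell)\in\mathcal E(\bx)}|\overline g^{(k,\ell)}+c_k-c_\ell|^2
 +\sum_{k\in\mathcal K(\bx)\cap\mathcal K_D}c_k^2 .
\]
Then $\sum_\bx\eta_\bx^2\le4\,\underline g^\top M\underline g$. Put
$\alpha_{\bx,k}:=\mu_k(w_\bx)-c_k$ for $k\in\mathcal K(\bx)$. By Lemma~\ref{lem:mean},
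$|\alpha_{\bx,k}-\alpha_{\bx,\ell}|\lesssim\eta_\bx$ for $(k,\ell)\in\mathcal E(\bx)$. As
the patches form a fan of bounded length, this extends to all
$k,\ell\in\mathcal K(\bx)$.

If $\bx\in\Omega$, let $\alpha_\bx$ be any one of the numbers $\alpha_{\bx,k}$. If
$\bx\in\partial\Omega$, let $\alpha_\bx:=0$. In the latter case, there is
$k\in\mathcal K(\bx)\cap\mathcal K_D$, and Lemma~\ref{lem:mean} gives
$|\alpha_{\bx,k}|\lesssim\eta_\bx$ for this $k$. So, in both cases,
$|\alpha_{\bx,k}-\alpha_\bx|\lesssim\eta_\bx$ for all $k\in\mathcal K(\bx)$.

Let $y_\bx$ be obtained by subtracting $\alpha_\bx$ from all components of $w_\bx$. This
changes neither the jumps nor the seminorms. With Poincar\'e's inequality, we obtain
\begin{equation}\label{eq:y}
\begin{aligned}
 \|y_\bx\|_k+\|\widehat y_\bx^{(k)}-c_k\|_{H^1(\hO)}&\lesssim\eta_\bx
   &&\text{for }k\in\mathcal K(\bx),\\
 y_\bx^{(k,\ell)}&=y_\bx^{(\ell)}-g^{(k,\ell)}
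   &&\text{on }\Gamma^{(k,\ell)}\text{ for }(k,\ell)\in\mathcal E(\bx).
\end{aligned}
\end{equation}

\emph{Step 2: gluing.} For each interface $\Gamma=\Gamma^{(k,\ell)}$, label the endpoints
$\bx_0$ and $\bx_1$. Apply Lemma~\ref{lem:edge} with $\bx=\bx_1$ to
$z^{(i)}:=y_{\bx_1}^{(i)}-y_{\bx_0}^{(i)}$, $i\in\{k,\ell\}$. By \eqref{eq:y},
$\zeta\lesssim\eta_{\bx_0}+\eta_{\bx_1}$. With the resulting corrections, define
\[
 w^{(k)}:=\sum_\bx T_\bx^{(k)}y_\bx^{(k)}+\sum_\Gamma e_\Gamma^{(k)},\qquad
 w^{(k,\ell)}:=w^{(\ell)}|_{\Gamma^{(k,\ell)}}-g^{(k,\ell)},
\]
where the sums run over the corners and the interfaces of $\Omega^{(k)}$.

The function $w^{(k)}\in\bS^{(k)}$ satisfies the boundary condition. Indeed, by
\eqref{eq:PU}, only the terms for its two endpoints contribute on an edge in
$\partial\Omega$. For these, $y_\bx=w_\bx$, which vanishes on that edge. At a corner
$\bx\in\partial\Omega$, we have $w^{(k)}(\bx)=w_\bx^{(k)}(\bx)=0$. Thus $w\in V_e$, and
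$Jw=g$ by construction.

\emph{Step 3: the energy.} By \eqref{eq:PU},
$w^{(k)}-c_k=\sum_\bx T_\bx^{(k)}(y_\bx^{(k)}-c_k)+\sum_\Gamma e_\Gamma^{(k)}$. So,
\eqref{eq:y} and Lemma~\ref{lem:edge} yield
\begin{equation}\label{eq:vol}
 |\widehat w^{(k)}|^2_{H^1(\hO)}\lesssim\sum_{\bx:\,k\in\mathcal K(\bx)}\eta_\bx^2 .
\end{equation}
On $\Gamma=\Gamma^{(k,\ell)}$, \eqref{eq:PU} gives
$w^{(i)}=y_{\bx_0}^{(i)}+T^{(i)}_{\bx_1,\Gamma}z^{(i)}+e_\Gamma^{(i)}$ for
$i\in\{k,\ell\}$. Together with the second line of \eqref{eq:y}, this shows
\begin{align*}
 w^{(k)}-w^{(k,\ell)}&=\big(y_{\bx_0}^{(k)}-y_{\bx_0}^{(k,\ell)}\big)+\chi_\Gamma,\\
 w^{(\ell)}-w^{(\ell,k)}&=\big(y_{\bx_0}^{(\ell)}-y_{\bx_0}^{(\ell,k)}\big)-\chi_\Gamma,\\
 z^{(k)}-z^{(\ell)}&=\big(y_{\bx_1}^{(k)}-y_{\bx_1}^{(k,\ell)}\big)
   -\big(y_{\bx_0}^{(k)}-y_{\bx_0}^{(k,\ell)}\big).
\end{align*}
Each bracket on the right is a difference that is penalized in $\|y_{\bx_j}\|_k$ or
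$\|y_{\bx_j}\|_\ell$. Hence, \eqref{eq:y} and Lemma~\ref{lem:edge} give
\begin{equation}\label{eq:pen}
 \frac{\delta_{k\ell}}{h_{k\ell}}\Big(\|w^{(k)}-w^{(k,\ell)}\|^2_{L^2(\Gamma)}
 +\|w^{(\ell)}-w^{(\ell,k)}\|^2_{L^2(\Gamma)}\Big)
 \lesssim(1+\delta_{k\ell}\vartheta_{k\ell})(\eta_{\bx_0}^2+\eta_{\bx_1}^2).
\end{equation}
We sum \eqref{eq:vol} over the patches and \eqref{eq:pen} over the interfaces. Since every
vertex belongs to a bounded number of them, we conclude
$m(g)\le\sum_k\|w\|_k^2\lesssim\gamma\sum_\bx\eta_\bx^2\lesssim\gamma\,\underline g^\top M\underline g$.
\end{proof}

It remains to pass to the saddle point system. As in \cite{MSSTT}, the condition number
$\kappa$ is the ratio of the largest and the smallest modulus of the eigenvalues.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold, with arbitrary degrees $p_k\ge1$ and
arbitrary knot vectors. Let $\mathcal A$, $\vartheta_{k\ell}$ and $\mathcal P$ be given by
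\eqref{eq:A}, \eqref{eq:theta} and \eqref{eq:calP}. Then
\[
 \kappa(\mathcal P\mathcal A)\le
 C\Big(1+\max_{(k,\ell)\in\mathcal E}\delta_{k\ell}\,\vartheta_{k\ell}\Big)^{1/2}
 \qquad\text{and}\qquad
 \kappa(P^{(k)}A^{(k)}_{\Delta\Delta})\le C\quad\text{for all }k,
\]
where $C$ depends only on $C_1$ and $C_2$. In particular,
$\kappa(\mathcal P\mathcal A)\le C$ if the degrees and the parameterizations agree on all
interfaces.
\end{theorem}

\begin{proof}
The local estimate is \eqref{eq:equiv}. For the global one, we follow the eigenvalue
argument of Rusten and Winther \cite{RW}. Let
$\widetilde P:=\diag(P,(\Psi^\top A\Psi)^{-1})\eqsim\widetilde A^{-1}$. The matrix
$\mathcal P\mathcal A$ is similar to
\[
 \begin{pmatrix}U&Y^\top\\Y&0\end{pmatrix},\qquad
 U:=\widetilde P^{1/2}\widetilde A\widetilde P^{1/2},\quad
 Y:=(\gamma M)^{1/2}\widetilde B\widetilde P^{1/2}.
\]
We have $U\eqsim I$. From $\widetilde B\widetilde P\widetilde B^\top\eqsim F$ and
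Lemma~\ref{lem:M}, we get $I\lesssim YY^\top\lesssim\gamma I$. Thus all eigenvalues satisfy
$|\lambda|\le\|U\|_2+\|Y\|_2\lesssim\gamma^{1/2}$.

Let $Uu+Y^\top q=\lambda u$ and $Yu=\lambda q$ with $(u,q)\ne0$. If $\lambda\ge0$, then
$u\ne0$ because $Y^\top$ is injective, and $\lambda|u|^2=u^\top Uu+\lambda|q|^2$ shows
$\lambda\gtrsim1$. If $\lambda<0$, then $u=-(U+|\lambda|I)^{-1}Y^\top q$ and $q\ne0$.
Therefore,
\[
 |\lambda|\,|q|^2=q^\top Y(U+|\lambda|I)^{-1}Y^\top q\gtrsim\frac{|q|^2}{1+|\lambda|},
\]
which shows $|\lambda|\gtrsim1$. Hence $\kappa(\mathcal P\mathcal A)\lesssim\gamma^{1/2}$.
\end{proof}

The statements (i)--(iii) of the introduction follow by inserting \eqref{eq:theta}. The
general bound in the abstract follows from $\vartheta_{k\ell}\le1$.

\begin{remark}\label{rem:psi}
Let $\widehat\Psi$ be defined like $\Psi$, but with the block-diagonal matrix $\widehat D$
of the $\widehat D^{(k)}$ in place of $A$. By \eqref{eq:P}, it can be computed without
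iteration. Using $\widehat\Psi$ for the system is a change of basis in $\widetilde V$. It
creates off-diagonal blocks in $\widetilde A$ and leaves $F$ unchanged. By
\eqref{eq:equiv}, we still have
$\diag(P,(\widehat\Psi^\top\widehat D\widehat\Psi)^{-1})\eqsim\widetilde A^{-1}$. So, the
theorem and its proof apply to this variant, which needs no inner tolerance.
\end{remark}

\begin{remark}\label{rem:gamma}
If the parameterizations do not agree and the grids are coarse, $\gamma$ can exceed the
bound \eqref{eq:ST} for the scaled Dirichlet preconditioner $M_{\mathrm{sD}}$. There are
two remedies.

First, suppose $F^{-1}\le M_{\mathrm{sD}}\le\Lambda F^{-1}$, for example with $\Lambda$ from
\eqref{eq:ST}. Let $\widehat M_{\mathrm{sD}}\eqsim M_{\mathrm{sD}}$ be the version built
from the matrices $\widehat S^{(k)}$, and let $\gamma':=\min\{\gamma,\Lambda\}$. By
Lemma~\ref{lem:M}, the block $M':=\gamma'(M+\Lambda^{-1}\widehat M_{\mathrm{sD}})$ satisfies
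$F^{-1}\lesssim M'\lesssim\gamma'F^{-1}$. With $M'$ in place of $\gamma M$, the proof above
gives $\kappa(\mathcal P\mathcal A)\lesssim\min\{\gamma,\Lambda\}^{1/2}$.

Second, let $\widehat F\eqsim F$ be defined like $F$, with $\widehat D$ in place of $A$. By
Lemma~\ref{lem:M}, $O(\gamma^{1/2})$ Chebyshev steps for $\widehat F$, preconditioned with
$M$, yield a symmetric matrix between $\frac12\widehat F^{-1}$ and
$\frac32\widehat F^{-1}$. With this matrix in place of $\gamma M$, we get
$\kappa(\mathcal P\mathcal A)\lesssim1$ for all parameterizations and degrees. These steps
need no FD solves, but each of them needs two coarse solves.
\end{remark}

\section{Computational costs}\label{sec:5}

Let $n_k$ be the larger of the dimensions of $\bS_1^{(k)}$ and $\bS_2^{(k)}$. The FD method
needs $O(n_k^3)$ operations for its setup and for each application, and $O(n_k^2)$ memory
\cite{SaTa}. Our preconditioner stays within these bounds.

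\begin{lemma}\label{lem:cost}
Given the univariate mass and stiffness matrices and the matrices of the penalty terms,
the blocks $P$ and $M$ can be set up and applied with $O(\sum_kn_k^3)$ operations and
$O(\sum_kn_k^2)$ memory, apart from the coarse problem with $N_0^\top N_0$. The constants
depend only on $C_1$.
\end{lemma}

\begin{proof}
Fix a patch and drop the index $k$. Let $K_i$ and $M_i$ be the univariate stiffness and
mass matrices. Their interior blocks are diagonalized simultaneously by matrices $U_i$,
with the generalized eigenvalues $\lambda_{i,j}$. Then
\[
 \widehat D_{\mathrm{II}}^{-1}=(U_1\otimes U_2)\,\mathsf W\,(U_1\otimes U_2)^\top,\qquad
 \mathsf W:=\diag(\omega_{ij}),\quad\omega_{ij}:=(\lambda_{1,i}+\lambda_{2,j})^{-1}.
\]
The columns of $\widehat D_{\mathrm I\Gamma}$ for the artificial interfaces vanish. We group
the others by the four sides, assigning each corner to one side. Each group is a submatrix
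of $K_1\otimes M_2+M_1\otimes K_2$ in which one of the two column indices is fixed. After
multiplication with $(U_1\otimes U_2)^\top$, it is a sum of two terms of the form
$E\otimes a$ or $a\otimes E$, with a matrix $E$ and a column vector $a$ of dimensions at
most $n_k$. We have
\begin{align*}
 (E\otimes a)^\top\mathsf W(E'\otimes a')
   &=E^\top\diag\Big(\sum_ja_j\omega_{ij}a_j'\Big)_i\,E',\\
 (E\otimes a)^\top\mathsf W(a'\otimes E')&=E^\top\big[a_i'\omega_{ij}a_j\big]_{ij}\,E',
\end{align*}
and the other two combinations are analogous. So,
$\widehat D_{\Gamma\mathrm I}\widehat D_{\mathrm{II}}^{-1}\widehat D_{\mathrm I\Gamma}$ is
formed with $O(n_k^3)$ operations and $O(n_k^2)$ memory.

All other steps are FD solves, products with the Kronecker factors above, or dense
operations with the matrices $\widehat S^{(k)}$ of one patch or one star. The dimension of
$\widehat S^{(k)}$ is at most $4n_k+\sum_{\ell\in\mathcal N_\Gamma(k)}n_\ell$. Since the
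stars have bounded size, each $n_k$ enters a bounded number of these problems.
\end{proof}

\section{Conclusions}\label{sec:6}

For planar multi-patch SIPG discretizations under Assumptions~\ref{ass:1}--\ref{ass:3}, we
have preconditioned the IETI-DP system of \cite{MSSTT} such that the condition number bound
no longer grows with $H_k/h_k$. The local costs keep the order of the FD method. If degrees
and parameterizations agree on the interfaces, the bound is independent of all
discretization parameters, including the non-matching knots and the penalty. Otherwise,
it is explicit in these parameters.

We do not know whether the factor $\gamma^{1/2}$ is sharp when the parameterizations
differ. The results are theoretical and assume exact arithmetic. We have not carried out
numerical experiments, so the size of the constants remains to be measured. Three space
dimensions are not covered. There, the operators \eqref{eq:T} can still be tensorized, but
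dense interface matrices would be more expensive than the FD method.

\end{document}
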